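# Bayesian Online Classifier Ensembles without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Lam and Sclaroff (2015) estimate the weights of an online classifier ensemble by the mean of a loss-based posterior. They show that this posterior is asymptotically normal and that its mean tracks the empirical loss minimizer. Their theorem and its successors require a smooth risk and, when constraints are active, a piecewise smooth feasible set. We remove both requirements. For i.i.d. data and any weakly convex risk on any convex feasible set with nonempty interior, the conclusions hold for almost every value of the linear term of the loss. The limiting covariance is the Hessian of the convex conjugate of the risk, and the posterior mean is asymptotically optimal among all estimators. We show that neither the null set nor weak convexity can be dropped, and that the rate cannot be improved.

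## 1. Introduction

An online classifier ensemble combines $m$ weak classifiers using weights $\lambda\in\mathbb R^m$, which are revised as each labeled sample arrives. Bai et al. (2015) proposed to treat the loss as a negative log-likelihood and to predict with the posterior mean. Their Theorem 1 states that the posterior becomes normal around the empirical minimizer. For a stationary stream of length $T$, it places the posterior mean within $o(T^{-1/2})$ of that minimizer. Their Theorem 2 deduces that the asymptotic variance is no worse than that of stochastic gradient descent (SGD).

Both results rest on the Laplace method, which calls for a vanishing gradient and a continuous, positive definite Hessian. Ensemble problems often have neither. The weights are constrained, and losses and penalties have kinks that may survive averaging over the data. In such cases the posterior need not be normal.

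In this work, we show that these failures are exceptional. Let $v$ be the coefficient of the linear term of the loss. For the loss used by Bai et al., $v$ is a multiple of the vector of mean losses of the weak classifiers. We prove that the Laplace method is valid for almost every $v$, whatever the geometry of the kinks and constraints.

The idea is to work with the convex conjugate of the risk, which is twice differentiable almost everywhere by Alexandrov's theorem. This fact controls the minimizer, but it does not control the posterior. A singular Hessian means that the posterior is confined to a thin tube, and variations in the width of the tube can distort the normal shape. Most of our effort goes into showing that, for almost every $v$, the width is asymptotically constant.

The contributions are as follows.

1. We prove asymptotic normality of the posterior, with convergence of all moments, under no differentiability or nondegeneracy assumption (Theorem 1).
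2. We show that the posterior mean is efficient in the same generality, against all estimators (Theorem 2).
3. We show that the rate $o(T^{-1/2})$ is optimal, and give a loss on which the posterior mean beats averaged SGD by a power of $T$ (Theorem 3).

Section 2 reviews earlier work, and Section 3 gives the main results. Section 4 treats the weighted-sum loss. Section 5 gives counterexamples that delimit the theory, and Section 6 concludes. The central geometric argument is in the Appendix.

## 2. Related work

Bai et al. (2015) derive their theorem from Chen (1985). Chernozhukov and Hong (2003) allow nonsmooth sample losses, and Miller (2021) treats general loss-based posteriors. Both require a nondegenerate quadratic expansion of the limiting risk at an interior point. Katsevich (2023) and Katsevich and Katsevich (2026) obtain refined bounds in growing dimension under higher-order smoothness. We keep the dimension fixed and remove the smoothness.

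Closer to our setting, Bochkina and Green (2014) treat minimizers on the boundary of an orthant. The closest result is that of Brunel (2026), who allows nonsmooth convex sample losses. He assumes that the risk is $C^2$ near its minimizer with a positive definite Hessian. When the gradient there is nonzero, he also assumes finitely many twice differentiable constraints, and remarks that some condition on the boundary seems necessary. For almost every $v$ we need none of these assumptions, and we also allow nonconvex losses. His theorem additionally describes fluctuations of order $1/T$, which ours does not.

For general nonsmooth potentials, Tibshirani et al. (2024) prove that the Gibbs mean converges to the minimizer. Ievlev (2026) obtains Laplace asymptotics once a stratification and a limiting model are supplied.

In optimization, Duchi and Ruan (2021) and Davis et al. (2024) prove optimal limit theorems for point estimators when the solution depends smoothly on linear perturbations. This smoothness is generic for semialgebraic problems (Drusvyatskiy et al., 2016). We borrow the viewpoint of generic linear perturbations from these works. Our risks need not be semialgebraic, and our solution maps need not be smooth on any open set.

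The proofs adapt two ideas from analysis. Lemma 3 uses the overlap property of Macbeath regions (Ewald et al., 1970) in a covering argument, in the spirit of Caffarelli and Gutiérrez (1996) but with no doubling condition. The tangential derivative in Lemma 1 follows the idea of Ambrosio and Dal Maso (1990).

## 3. Bayesian Recursive Ensemble without Smoothness

Let $g^t$ be the observation at time $t$, for example the vector of losses of the weak classifiers. We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set. The convex conjugate of $\Phi$ is $\Phi^*$, and $\operatorname{dom}\Phi=\{\Phi<\infty\}$. The constants $c,C$ do not depend on $T$.

### 3.1 Loss Minimization Formulation

The ensemble loss and the cumulative loss are
$$
\ell(\lambda;g)=\psi(\lambda;g)+r(\lambda)-\langle v,\lambda\rangle,\qquad
L_T(\lambda)=\ell_0(\lambda)+\sum_{t=1}^T\ell(\lambda;g^t).
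$$
The function $r:\mathbb R^m\to(-\infty,\infty]$ holds the penalties and constraints. The Bayesian scheme multiplies its current density by $e^{-\ell(\lambda;g^t)}$ at time $t$, so the posterior is proportional to $e^{-L_T}$. We denote a posterior draw by $\lambda_T$, the posterior mean by $\bar\lambda_T$, and any measurable minimizer of $L_T$ by $\lambda_T^*$. Put
$$
z=E\psi(\cdot\,;g)+r,\qquad f=z^*,\qquad \mathcal V=\operatorname{int}\operatorname{dom}f.
$$
For $v\in\mathcal V$, the risk $z-\langle v,\cdot\rangle$ grows at least linearly. For a bounded feasible set, $\mathcal V=\mathbb R^m$.

**Assumption 1.** The $g^t$ are i.i.d. with law $P$, and the following hold.

1. *Lipschitz data term:* $\psi$ is measurable, $E|\psi(0;g)|<\infty$, and $\psi(\cdot\,;g)$ is $K(g)$-Lipschitz with $EK^2<\infty$.
2. *Recession:* $\lim_{t\to\infty}\psi(te;g)/t$ exists for all $e$ and $g$.
3. *Weak convexity:* $r$ is lower semicontinuous (lsc), $\operatorname{dom}r$ has nonempty interior, and $z+\frac\rho2|\cdot|^2$ is convex for some $\rho\ge0$.
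4. *Prior:* $\ell_0:\operatorname{dom}r\to\mathbb R$ is continuous and bounded below.

Condition 2 holds if $\psi(\cdot\,;g)$ is convex or bounded. For a bounded feasible set it is no restriction, and Condition 1 is needed only on the closure of that set, since we may compose $\psi$ with the projection onto it. Condition 3 covers every convex risk, and every sum of a convex function and a function with Lipschitz gradient.

### 3.2 The Laplace Method at Almost Every Point

A function is *1-strongly convex* if it remains convex after $|\cdot|^2/2$ is subtracted. Its conjugate then has a 1-Lipschitz gradient. The following result is the core of the paper and is proved in the Appendix.

**Proposition 1.** *Let $z:\mathbb R^m\to(-\infty,\infty]$ be lsc and 1-strongly convex, with a domain of nonempty interior, and let $f=z^*$. Let $X_T$ have density proportional to $e^{-T(z(x)-\langle v,x\rangle)}$. For almost every $v$,*
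$$
\sqrt T\,\big(X_T-\nabla f(v)\big)\xrightarrow{d}N\big(0,\nabla^2f(v)\big).
$$

We now return to Assumption 1. Recall that $F_T$ *epi-converges* to $Q$ if, for every $u$, we have $\liminf F_T(u_T)\ge Q(u)$ for all sequences $u_T\to u$, and $F_T(u_T)\to Q(u)$ for some such sequence.

Given $\lambda^*\in\operatorname{dom}z$ and a matrix $A\succeq0$ with range $U$, define
$$
F_T(u)=T\big[z(\lambda^*+u/\sqrt T)-z(\lambda^*)\big]-\sqrt T\langle v,u\rangle .
$$
Let $Q_A(u)=\frac12u^\top A^+u$ on $U$ and $Q_A=\infty$ elsewhere, where $A^+$ is the pseudoinverse. We call $v$ a *Laplace point* if, for some $\lambda^*$, $A$ and $c,C>0$:

- **(a)** $F_T(u)\ge c\min(|u|^2,\sqrt T|u|)$ for all $u$ and $T$;
- **(b)** $F_T$ epi-converges to $Q_A$;
- **(c)** $\int e^{-F_T/4}\le C\int e^{-F_T}$ for all $T$;
- **(d)** the probability measures $\mu_T\propto e^{-F_T}$ converge weakly to $N(0,A)$.

By (a), $\lambda^*$ is the unique risk minimizer. By (a) and (b),
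$$
T\big[f(v+w/\sqrt T)-f(v)\big]-\sqrt T\langle\lambda^*,w\rangle=F_T^*(w)\to\tfrac12w^\top Aw,
$$
and convexity makes this convergence locally uniform. Thus $\lambda^*=\nabla f(v)$ and $A=\nabla^2f(v)$, in the sense of a second-order Taylor expansion.

We will use the following inequality. If $\Phi$ is convex on $\mathbb R^m$, $\Phi(0)=0$ and $0<\kappa\le1$, then $\Phi(\kappa u)\le\kappa\Phi(u)$, and so
$$
\int e^{-\kappa\Phi}\le\kappa^{-m}\int e^{-\Phi}.\tag{1}
$$

**Lemma 1.** *Under Assumption 1, almost every $v\in\mathcal V$ is a Laplace point at which, for $P$-almost every $g$, there is $\dot\psi(g)\in U$ with*
$$
\psi(\lambda^*+u;g)=\psi(\lambda^*;g)+\langle\dot\psi(g),u\rangle+o(|u|),\qquad u\in U,\ u\to0.\tag{2}
$$

**Proof.** By Alexandrov's theorem, $f$ has a second-order expansion at almost every $v\in\mathcal V$. For such a $v$, put $\lambda^*=\nabla f(v)$. For all $w$ in a small ball, Fenchel's inequality gives
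$$
z(\lambda)-\langle v,\lambda\rangle+f(v)\ge\langle w,\lambda-\lambda^*\rangle-C|w|^2 .
$$
Optimizing over $w$ bounds the left side below by $c\min(|\lambda-\lambda^*|^2,|\lambda-\lambda^*|)$. The left side is lsc with infimum zero, so it vanishes at $\lambda^*$. This proves (a).

Increase $\rho$ so that $\hat z=z+\frac\rho2|\cdot|^2$ is 1-strongly convex. Put $\hat f=\hat z^*$ and $\hat v=v+\rho\lambda^*$. Then $\lambda^*$ minimizes $\hat z-\langle\hat v,\cdot\rangle$, so $v=\hat v-\rho\nabla\hat f(\hat v)$. This is a Lipschitz function of $\hat v$, and it sends null sets to null sets. We may therefore assume any property of $\hat v$ that holds almost everywhere. In particular, we assume that $\nabla\hat f$ has a derivative $\hat A$ at $\hat v$ and that Proposition 1 holds there.

The rescaled function for $(\hat z,\hat v)$ is the convex function $\hat F_T=F_T+\frac\rho2|\cdot|^2$. Its conjugate tends to $\frac12w^\top\hat Aw$. Hence $\hat F_T$ epi-converges to $Q_{\hat A}$, by facts (E2) and (E3) of the Appendix, and $F_T$ epi-converges to $Q_{\hat A}-\frac\rho2|\cdot|^2$. By (a), this limit is at least $c|u|^2$. It therefore equals $Q_A$ for some $A\succeq0$ with the same range as $\hat A$. This proves (b).

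On $\{|u|\le\sqrt T\}$, (a) gives $F_T\ge\kappa\hat F_T$ with $\kappa=c/(c+\rho/2)$. By (1), the integral of $e^{-F_T/4}$ over this ball is at most $(4/\kappa)^m\int e^{-F_T}$. The integral over the complement is exponentially small in $T$ by (a). On the other hand, (1) gives
$$
\int e^{-F_T}\ge\int e^{-\hat F_T}=T^{m/2}\int e^{-T\hat F_1}\ge T^{-m/2}\int e^{-\hat F_1}>0 .
$$
This proves (c).

By (a) and (c), the measures $\mu_T$ are tight. Testing against continuous functions of compact support and using Proposition 1, we see that every weak limit is proportional to $e^{\rho|u|^2/2}N(0,\hat A)(du)$. It therefore equals $N(0,A)$, which proves (d).

Finally, $\psi(\nabla\hat f(\cdot);g)$ is Lipschitz for each $g$. By the theorems of Rademacher and Fubini, we may assume that it is differentiable at $\hat v$ for $P$-almost every $g$. Its value at $\hat v+w$ differs from $\psi(\lambda^*+\hat Aw;g)$ by $o(|w|)$. Since $\hat A$ is invertible on $U$, (2) follows. ∎

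The next lemma absorbs the sampling noise and the prior.

**Lemma 2.** *Let $v$ be a Laplace point. Let $G$ be continuous on $\mathbb R^m$, with $G=\langle\zeta,\cdot\rangle$ on $U$. Let $G_T$ be Borel functions on $\operatorname{dom}F_T$ such that $G_T-G\to0$ uniformly on bounded sets and $G_T\ge-C-F_T/2$ for large $T$. Then the probability measures proportional to $e^{-F_T-G_T}$ converge to $N(-A\zeta,A)$, weakly and with all moments. Any minimizers of $F_T+G_T$ converge to $-A\zeta$.*

**Proof.** For continuous $\varphi$ of polynomial growth,
$$
\int_{|u|>R}|\varphi|e^{-G_T}d\mu_T\le e^C\sup_{|u|>R}\big(|\varphi|e^{-F_T/4}\big)\int e^{3F_T/4}d\mu_T .
$$
By (a) and (c), this tends to zero as $R\to\infty$, uniformly in large $T$. With (d), we obtain $\int\varphi e^{-G_T}d\mu_T\to\int\varphi e^{-\langle\zeta,\cdot\rangle}dN(0,A)$, which proves the first claim.

A minimizer $u_T$ satisfies $F_T(u_T)/2\le C+G_T(0)$, so $(u_T)$ is bounded. By (b), $F_T+G_T$ epi-converges to $Q_A+G$, whose only minimizer is $-A\zeta$. Every limit point of $(u_T)$ is therefore $-A\zeta$. ∎

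### 3.3 Guarantees for the Bayesian Approach

Call $v\in\mathcal V$ *classical* if the risk has a unique minimizer, has a second-order expansion there with Hessian $H\succ0$, and $\psi(\cdot\,;g)$ is almost surely differentiable there. Let $W_p$ denote the Wasserstein distance of order $p$.

**Theorem 1.** *Under Assumption 1, there is a Lebesgue-null set $\mathcal N$, independent of the prior, such that the following holds for all $v\in\mathcal V\setminus\mathcal N$. The risk has the unique minimizer $\lambda^*=\nabla f(v)$, and $A=\nabla^2f(v)$ exists. The posterior and $\lambda_T^*$ exist with probability tending to one. For every $p\ge1$,*
$$
W_p\Big(\operatorname{Law}\big(\sqrt T(\lambda_T-\lambda_T^*)\mid g^1,\dots,g^T\big),\ N(0,A)\Big)\xrightarrow{P}0 .\tag{3}
$$
*In particular,*
$$
\bar\lambda_T-\lambda_T^*=o_P(T^{-1/2}),\qquad T\operatorname{Cov}(\lambda_T\mid g^1,\dots,g^T)\xrightarrow{P}A.\tag{4}
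$$
*No classical $v$ belongs to $\mathcal N$, and $A=H^{-1}$ at every classical $v$.*

**Proof.** Let $\mathcal N$ be the set of $v\in\mathcal V$ at which the conclusion of Lemma 1 fails.

At a classical $v$, property (a) follows from the local expansion, lower semicontinuity, uniqueness of the minimizer and linear growth. Also $F_T\to\frac12u^\top Hu$ locally uniformly. This gives (b), and dominated convergence gives (c) and (d). Hence $v\notin\mathcal N$.

Now fix $v\in\mathcal V\setminus\mathcal N$. Put $\Delta_T(u;g)=\psi(\lambda^*+u/\sqrt T;g)-\psi(\lambda^*;g)$ and
$$
\mathbb G_T(u)=\sum_{t=1}^T\big[\Delta_T(u;g^t)-E\Delta_T(u;g)\big],\qquad
Z_T=\frac1{\sqrt T}\sum_{t=1}^T\big[\dot\psi(g^t)-E\dot\psi\big].
$$
Then $L_T(\lambda^*+u/\sqrt T)-L_T(\lambda^*)=F_T(u)+G_T(u)$, where
$$
G_T(u)=\mathbb G_T(u)+\ell_0(\lambda^*+u/\sqrt T)-\ell_0(\lambda^*).
$$
We need three facts about $\mathbb G_T$.

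First, $|\dot\psi|\le K$. For $u\in U$, (2) and dominated convergence give $\operatorname{Var}(\mathbb G_T(u)-\langle Z_T,u\rangle)\to0$.

Second, given the data, the symmetrized process is sub-Gaussian for the metric $(T^{-1}\sum_tK(g^t)^2)^{1/2}|u-u'|$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) give, for $0<\delta\le R$,
$$
E\sup_{|u|,|u'|\le R,\ |u-u'|\le\delta}|\mathbb G_T(u)-\mathbb G_T(u')|\le C\delta\sqrt{\log(3R/\delta)} .
$$
Thus $(\mathbb G_T)$ is tight for locally uniform convergence. Summing over dyadic shells shows that $M_T=\sup_u|\mathbb G_T(u)|/(1+|u|^{3/2})$ has bounded expectation.

Third, by Conditions 1 and 2, the function $(e,t)\mapsto[\psi(\lambda^*+te;g)-\psi(\lambda^*;g)]/t$ extends continuously to the compact space $\{|e|=1\}\times[1,\infty]$. It is bounded by $K(g)$, so the uniform law of large numbers gives
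$$
M_T'=\sup_{|u|\ge\sqrt T}\frac{|\mathbb G_T(u)|}{\sqrt T|u|}\xrightarrow{P}0 .
$$

Every subsequence therefore has a further subsequence along which $(\mathbb G_T,Z_T,M_T,M_T')$ converges in law to some $(G,\zeta,M,0)$, with $G=\langle\zeta,\cdot\rangle$ on $U$. By Skorokhod's representation theorem, we may take the convergence to be almost sure.

Property (a) and Condition 4 then give the hypotheses of Lemma 2 on almost every path. For large $T$, the function $F_T+G_T$ is lsc and coercive, so it has a minimizer. The rescaled posterior and the set of rescaled minimizers are functions of $\mathbb G_T$, so the conclusions of Lemma 2 transfer to the original space as convergence in probability.

We obtain $\sqrt T(\lambda_T^*-\lambda^*)=-AZ_T+o_P(1)$. We also obtain that the posterior law of $\sqrt T(\lambda_T-\lambda^*)$ is within $o_P(1)$ of $N(-AZ_T,A)$ in $W_p$. These imply (3), (4) and
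$$
\sqrt T(\bar\lambda_T-\lambda^*)=-AZ_T+o_P(1).\tag{5}
$$
∎

At a classical $v$ with $T^{-1}\nabla^2L_T(\lambda_T^*)\to H$, (3) and (4) give the two conclusions of Theorem 1 of Bai et al., in probability and without their uniform integrability condition. Their statement also allows nonstationary streams, which we do not treat. The new content lies at the non-classical points, which may make up all of $\mathcal V$.

We next extend their comparison with SGD to all estimators. For bounded $h$ with $Eh(g)=0$, let $P_{h,T}=(1+h/\sqrt T)P$, and let $\lambda^*_{h,T}$ minimize the risk under $P_{h,T}$. An estimator $\hat\lambda_T$ is *regular* if, under sampling from $P_{h,T}$, the error $\sqrt T(\hat\lambda_T-\lambda^*_{h,T})$ has a limit law that does not depend on $h$.

**Theorem 2.** *Under Assumption 1, let $v\in\mathcal V\setminus\mathcal N$ and $\Sigma=A\operatorname{Var}(\dot\psi)A$. The posterior mean is regular with limit law $N(0,\Sigma)$. The limit law of any regular estimator is the convolution of $N(0,\Sigma)$ with a probability measure. For any estimator, and any continuous, even $\varphi\ge0$ with convex sublevel sets,*
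$$
\sup_{I\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in I}E_{h,T}\,\varphi\big(\sqrt T(\hat\lambda_T-\lambda^*_{h,T})\big)\ge\int\varphi\,dN(0,\Sigma).
$$

**Proof.** The rescaled risk under $P_{h,T}$ is $F_T+G_T$, where $G_T(u)=\sqrt T\,E[h(g)\Delta_T(u;g)]$. These functions vanish at zero, are uniformly Lipschitz, and converge on $U$ to $\langle E[h\dot\psi],\cdot\rangle$. The Arzelà–Ascoli theorem and Lemma 2, applied along subsequences, give
$$
\sqrt T(\lambda^*_{h,T}-\lambda^*)\to-A\,E[h\dot\psi].\tag{6}
$$
The experiments $P_{h,T}^{\otimes T}$ are locally asymptotically normal with score $h$. Le Cam's third lemma, (5) and (6) show that $\bar\lambda_T$ is regular with limit $N(0,\Sigma)$.

For a parameter with derivative $h\mapsto E[h\chi]$, where $\chi$ is centered and square integrable, the convolution and local minimax theorems give the last two claims with covariance $E\chi\chi^\top$ (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). By (6), they apply with $\chi=-A(\dot\psi-E\dot\psi)$. ∎

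In particular, no regular version of SGD has a smaller asymptotic covariance, whatever its step sizes, preconditioner, projection or averaging.

## 4. A Specific Example

Consider the weighted-sum loss
$$
\ell(\lambda;g)=\theta\sum_{i=1}^m\lambda_ig_i+r(\lambda),
$$
where $r$ is any lsc, weakly convex function whose domain has nonempty interior. Take $\psi=\theta\langle\lambda,g-Eg\rangle$ and $v=-\theta Eg$. Then $z=r$ and (2) always holds, so $\mathcal N$ depends only on $r$.

Theorems 1 and 2 thus apply to every data distribution with finite variance and $-\theta Eg\in\mathcal V\setminus\mathcal N$. The algorithm does not need to be perturbed. We have $A=\nabla^2r^*(-\theta Eg)$ and $\Sigma=\theta^2A\operatorname{Var}(g)A$.

The choice $r=-\sum_i\log\lambda_i$ recovers the variances $\operatorname{Var}(g_i)/(\theta^2(Eg_i)^4)$ found by Bai et al. If instead $r$ is zero on an arbitrary convex body and infinite outside it, no $v$ is classical. The theorems still apply, and $A$ is the Hessian of the support function of the body.

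The same family shows that the rate in (4) is optimal, and separates the posterior mean from averaged SGD.

**Theorem 3.** *Let $0<\epsilon_T\to0$. There is $r\in C^2(\mathbb R)$ with $\frac12\le r''\le\frac32$ such that the following hold for $\ell=\lambda g+r(\lambda)-v\lambda$, a flat prior, and $g$ uniform on $\{-1,1\}$.*

1. *For every $v$, $\sqrt T|\bar\lambda_T-\lambda_T^*|/\epsilon_T\to\infty$ in probability along a subsequence.*
2. *For every $v$, $E(\bar\lambda_T-\lambda^*)^2=O(1/T)$.*
3. *Let $\tilde\lambda_T$ be the average of the first $T$ SGD iterates from a fixed starting point, with steps $\gamma_t=\gamma t^{-a}$. For almost every $v$, all $\gamma>0$ and all $\frac12<a<b<1$, we have $\limsup_TT^bE(\tilde\lambda_T-\lambda^*)^2=\infty$.*

**Proof.** Put $a_k=2^{-k-1}$. Choose integers $\omega_1\ge2$ and $\omega_{k+1}\ge\omega_k^2$ with $\epsilon_{\omega_k^2}\le a_k/k$. Then $a_k=\omega_k^{-o(1)}$. Define
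$$
r(\lambda)=\lambda^2/2+\sum_{k\ge1}a_k\omega_k^{-2}\sin(\omega_k\lambda).
$$
Every $v$ is classical, with $H=r''(\lambda^*)$. Expanding the terms with index below $k$, and bounding those above $k$, gives uniformly in $x$ and $d$
$$
r'(x+d)-r'(x)=H_k(x)d+\frac{a_k}{\omega_k}\big[\cos(\omega_k(x+d))-\cos(\omega_kx)\big]+O(\omega_k^{1/2}d^2+\omega_k^{-2}),\tag{7}
$$
where $H_k(x)=1-\sum_{i<k}a_i\sin(\omega_ix)\in[\frac12,\frac32]$.

For Part 1, take $T=\omega_k^2$. The function $L_T'/T=r'-r'(\lambda_T^*)$ has posterior mean zero. Integrating (7) at $x=\lambda_T^*$ and using (3), we obtain
$$
H_k(\lambda_T^*)\sqrt T(\bar\lambda_T-\lambda_T^*)=a_k\big[(1-e^{-1/(2H)})\cos(\omega_k\lambda_T^*)+o_P(1)\big].
$$
Since $\omega_k(\lambda_T^*-\lambda^*)$ has a nondegenerate normal limit, $1/|\cos(\omega_k\lambda_T^*)|=O_P(1)$. Part 1 follows from $a_k/\epsilon_T\ge k$.

For Part 2, integration by parts shows that $(\lambda-\lambda_T^*)L_T'(\lambda)$ has posterior mean one. Hence $(\bar\lambda_T-\lambda_T^*)^2\le2/T$. Combining this with $|\lambda_T^*-\lambda^*|\le2|T^{-1}\sum_tg^t|$ gives the claim.

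For Part 3, the SGD error satisfies $d_{t+1}=d_t-\gamma_t[r'(\lambda^*+d_t)-r'(\lambda^*)+g^t]$. For this recursion, $Ed_t^2=O(\gamma_t)$ and $d_t/\sqrt{\gamma_t}\to N(0,1/(2H))$ in law (Chung, 1954; Fabian, 1968). Summation by parts gives
$$
\sum_{t\le T}E\big[r'(\lambda^*+d_t)-r'(\lambda^*)\big]=\sum_{t\le T}\frac{Ed_t-Ed_{t+1}}{\gamma_t}=O(T^{a/2}).
$$
Take $T=\lceil\omega_k^{2/a}\rceil$. If $t/T\to s>0$, then $\omega_kd_t\to N(0,\gamma s^{-a}/(2H))$ in law. Averaging the expectation of (7) over $t\le T$ yields
$$
H_k(\lambda^*)\,\omega_kE(\tilde\lambda_T-\lambda^*)=a_k\big[\kappa\cos(\omega_k\lambda^*)+o(1)\big]+O(T^{a-1}+\omega_k^{-1/2}),
$$
where $\kappa=\int_0^1(1-e^{-\gamma s^{-a}/(4H)})\,ds>0$. The last error term is $o(a_k)$.

By the Riemann–Lebesgue lemma, $\int_B\cos^2(\omega_kx)\,dx\to|B|/2$ for every bounded measurable $B$. So $\limsup_k|\cos(\omega_k\lambda^*)|>0$ for almost every $\lambda^*$, and hence for almost every $v=r'(\lambda^*)$. For such $v$, the bias is at least $T^{-a/2-o(1)}$ in absolute value along a subsequence. ∎

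Part 3 is consistent with Polyak and Juditsky (1992), who assume a Hölder bound on the remainder of the linearized gradient. Belomestny et al. (2026) use a related curvature bias to obtain lower bounds on the accuracy of normal approximation for averaged SGD.

## 5. Additional Loss Functions: Limits of the Theory

In both examples, $\psi=\ell_0=0$, $\lambda=(s,y)\in\mathbb R^2$ and $v=(p,q)$.

1. *The null set cannot be dropped, even where $f$ is twice differentiable.* Consider the convex function
$$
r(s,y)=\max\{s^2,\ s^2-s_+^2/2+|y|\}.
$$
For $|q|<1$,
$$
f(p,q)=\sup_s\big(ps-s^2+|q|s_+^2/2\big)=p^2/4+O(p^2|q|).
$$
So $f$ is twice differentiable at $v=0$, where the minimizer is the origin. Integrating out $y$ shows that $u=\sqrt Ts$ has posterior density proportional to $(2+u_+^2)e^{-u^2}$ for every $T$. This law is not normal, and its mean is $2/(9\sqrt\pi)$. Both (3) and (4) fail.

2. *Weak convexity cannot be replaced by local Lipschitz continuity.* Let $\omega_1=8$ and $\omega_{k+1}=\omega_k^4$. Let $\chi_k$ equal one on $[\omega_k^{-3},\omega_k^{-1}]$, vanish outside $[\omega_k^{-3}/2,2\omega_k^{-1}]$, and be linear in between. The supports are disjoint. Put
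$$
r(s,y)=s^2/2+|y|\Big(2+\sum_k\chi_k(|y|)\sin(\omega_ks)\Big).
$$
The second term is Lipschitz, because $|y|\omega_k\le2$ and $|y\chi_k'(|y|)|\le2$ on the $k$th support. For $|q|<1$, the minimizer is $(p,0)$. Take $T=\omega_k^2$ along a subsequence with $\omega_kp\to\vartheta$ modulo $2\pi$. By dominated convergence in the variables $u=\sqrt T(s-p)$ and $Ty$, the limiting density of $u$ is proportional to
$$
e^{-u^2/2}\,\frac{b(u)}{b(u)^2-q^2},\qquad b(u)=2+\sin(\vartheta+u).
$$
The second factor is periodic and nonconstant, so normality fails on the whole strip $|q|<1$.

## 6. Conclusion

For i.i.d. streams and almost every linear term, the guarantees of the Bayesian ensemble scheme require no smoothness of the risk or of the feasible set. Under weak convexity, the posterior is asymptotically normal, and its mean tracks the global empirical minimizer and is efficient. Extensions to dependent data and to a growing number of classifiers remain open.

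## Appendix. Proof of Proposition 1

We use the following facts about proper lsc convex functions $\Phi_T$ (Rockafellar and Wets, 1998, Theorems 7.6, 7.17 and 11.34).

- **(E1)** Some subsequence epi-converges to an lsc convex function, possibly improper.
- **(E2)** Suppose $\Phi$ is proper, lsc and convex, and its domain has nonempty interior. Then epi-convergence to $\Phi$ is equivalent to pointwise convergence on a dense set. It implies uniform convergence on compact sets that avoid the boundary of $\operatorname{dom}\Phi$.
- **(E3)** For proper lsc convex $\Phi$, the functions $\Phi_T$ epi-converge to $\Phi$ if and only if $\Phi_T^*$ epi-converge to $\Phi^*$.

We also need a consequence of these facts.

- **(E4)** Suppose $\Phi_T$ epi-converges to $\Phi$, where $\Phi$ is finite near zero and is not affine on any line through zero. Then $\operatorname{dom}\Phi^*$ has nonempty interior, and $e^{-\Phi_T^*}\to e^{-\Phi^*}$ in $L^1$.

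Indeed, if $\operatorname{dom}\Phi^*$ lay in a hyperplane, then $\Phi$ would be affine along its normal. By (E2), $\Phi_T$ is eventually bounded on a ball about zero, so $\Phi_T^*\ge c|\cdot|-C$. Dominated convergence now applies, by (E2) and (E3).

### A.1 A Density Theorem

For a differentiable convex $f:\mathbb R^n\to\mathbb R$, $h\ge0$ and an integer $R\ge1$, define
$$
\begin{aligned}
D_v(w)&=f(v+w)-f(v)-\langle\nabla f(v),w\rangle,\\
S(v,h)&=\{w:\ D_v(w)+D_v(-w)\le h\},\\
M_R(v,h)&=v+\{w\in R\,S(v,h):\ D_v((1+1/R)w)\le Rh\}.
\end{aligned}
$$
The set $S(v,h)$ is closed, convex and symmetric, and $S(v,th)\subset tS(v,h)$ for $t\ge1$. Call $v$ *extreme* if $S(v,0)=\{0\}$. In that case the sets $S(v,h)$ are compact and shrink to $\{0\}$ as $h\downarrow0$. They can be arbitrarily eccentric, so the usual Lebesgue density theorem does not apply to them.

**Lemma 3.** *Let $E$ be measurable. For almost every extreme $v\in E$ and every $R$,*
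$$
|M_R(v,h)\setminus E|=o(|S(v,h)|)\qquad\text{as }h\downarrow0 .
$$

**Proof.** Put $c_R=6R(R+1)$. We first show that every $p=v+w\in M_R(v,h)$ satisfies
$$
S(v,h)\subset c_RS(p,h),\qquad S(p,h)\subset c_RS(v,h).\tag{8}
$$
Write $D=D_v$, so that $D_p(e)+D_p(-e)=D(w+e)+D(w-e)-2D(w)$.

Let $e\in S(v,h)$. The point $w\pm e/(R+1)$ is a convex combination of $(1+1/R)w$ and $\pm e$, so $D\le Rh$ there. Hence $e/(R+1)\in S(p,2Rh)$, which gives the first inclusion.

Let $e\in S(p,h)$. Then $D(w\pm e)\le(2R+1)h$ and $D(-w/R)\le h$. Since
$$
\pm\frac e{R+1}=\frac1{R+1}(w\pm e)+\frac R{R+1}\Big(-\frac wR\Big),
$$
we get $D(\pm e/(R+1))\le3h$. This gives the second inclusion.

Suppose that $M_R(v,h)$ and $M_R(v',h')$ intersect, with $h'\le2h$. Applying (8) at a common point gives $S(v',h')\subset2c_R^2S(v,h)$. Therefore
$$
v'\in v+(R+2Rc_R^2)\,S(v,h).\tag{9}
$$

By inner regularity, we may assume that $E$ is compact. Fix $R$ and $\epsilon>0$. Let $\mathcal B$ be the set of extreme $v\in E$ at which the upper limit of $|M_R(v,h)\setminus E|/|S(v,h)|$ exceeds $\epsilon$. Let $O\supset E$ be open. For each $v\in\mathcal B$, choose $h(v)\in(0,1]$ such that this ratio exceeds $\epsilon$ and $M_R(v,h(v))\subset O$.

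For $j=0,1,\dots$ in turn, select a maximal family of these sets with $2^{-j-1}<h(v)\le2^{-j}$, disjoint from one another and from all earlier selections. The selected sets $M_R(v_i,h_i)$ have positive measure, so there are countably many. For every $v'\in\mathcal B$, the set $M_R(v',h(v'))$ meets a selected set with $h(v')\le2h_i$. By (9), the outer measure of $\mathcal B$ is at most
$$
C\sum_i|S(v_i,h_i)|\le\frac C\epsilon\sum_i|M_R(v_i,h_i)\setminus E|\le\frac C\epsilon|O\setminus E|,
$$
where $C$ depends only on $R$ and $n$. The right side can be made arbitrarily small. ∎

### A.2 Rescaling at an Extreme Point

**Lemma 4.** *Let $f$ be convex on $\mathbb R^n$ with 1-Lipschitz gradient, and let $\mathcal E$ be a countable family of measurable sets. For almost every extreme $v$, there are invertible matrices $B_T\to0$ with the following property. Every subsequence has a further subsequence along which $f_T(\xi)=TD_v(B_T\xi)$ epi-converges to some $\phi$, the matrices $\Theta_T=B_T^{-1}/\sqrt T$ converge to some $\Theta$, and:*

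1. *$f_T$ and $\phi$ are at most one on the unit ball, and $\phi$ is not affine on any line through zero;*
2. *if $v\in E\in\mathcal E$ and $\mathcal K$ is a compact subset of $\Omega=\operatorname{int}\operatorname{dom}\phi$, then $|\{\xi\in\mathcal K:v+B_T\xi\notin E\}|\to0$;*
3. *if $Y$ has density proportional to $e^{-\phi^*}$, then $\Theta^\top Y\sim N(0,\nabla^2f(v))$.*

**Proof.** Add to $\mathcal E$ the sets $\{\nabla^2f\in O\}$, where $O$ ranges over a countable base of open sets of matrices. Take an extreme $v$ at which $\nabla f$ is differentiable and Lemma 3 holds for every member of $\mathcal E$ containing $v$.

By John's theorem, we can choose $B_T$ with
$$
\mathbb B\subset B_T^{-1}S(v,1/T)\subset\sqrt n\,\mathbb B,
$$
where $\mathbb B$ is the unit ball. Since $v$ is extreme, $B_T\to0$. The bound $D_v(w)\le|w|^2/2$ gives $\mathbb B/\sqrt T\subset S(v,1/T)$, so $\|\Theta_T\|\le\sqrt n$. Using (E1), pass to a subsequence along which both limits exist. Then $\phi\ge0=\phi(0)$, and $\phi\le1$ on $\mathbb B$.

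If $\phi$ were affine on a line through zero, it would vanish on that line, and the line would lie in $\Omega$. By (E2), this contradicts the inequality $f_T(\xi)+f_T(-\xi)>1$ for $|\xi|>\sqrt n$. This proves Part 1.

For Part 2, choose $\delta>0$ with $(1+\delta)\mathcal K\subset\Omega$. By (E2), the $f_T$ are eventually uniformly bounded on this set. Hence $v+B_T\mathcal K\subset M_R(v,1/T)$ for some $R$ and all large $T$. Now apply Lemma 3, using $|S(v,1/T)|\le C|\det B_T|$.

For Part 3, fix $u\in\mathbb R^n$ and put $a_T=\Theta_Tu$, $a=\Theta u$ and $\sigma^2=u^\top\nabla^2f(v)u$. In the sense of distributions,
$$
\partial_{a_T}^2f_T(\xi)=u^\top\nabla^2f(v+B_T\xi)\,u .
$$
The right side is bounded. By Part 2, it tends to $\sigma^2$ locally in measure on $\Omega$. Passing to the limit against test functions gives $\partial_a^2\phi=\sigma^2$ on $\Omega$.

Since $f_T(ta_T)\le t^2|u|^2/2$, the line $\mathbb Ra$ lies in $\operatorname{dom}\phi$, and so $\Omega+\mathbb Ra=\Omega$. It follows that, for some function $\beta$,
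$$
\phi(\xi+ta)=\phi(\xi)+t\beta(\xi)+\sigma^2t^2/2,\qquad\xi\in\Omega,\ t\in\mathbb R.
$$
The function $\phi+t\beta$ is convex for every real $t$, so $\beta$ is affine. Also $\beta(0)=0$, because $\phi\ge\phi(0)$. Write $\beta=\langle b,\cdot\rangle$. Taking conjugates, which may be computed as suprema over $\Omega$, gives
$$
\phi^*(y)-t\langle a,y\rangle=\phi^*(y-tb)-\sigma^2t^2/2 .
$$
By (E4), $0<\int e^{-\phi^*}<\infty$. Integration now yields $Ee^{t\langle a,Y\rangle}=e^{\sigma^2t^2/2}$. Since $u$ was arbitrary, Part 3 follows. ∎

### A.3 Integrating Out the Flat Directions

Let $z$ and $f$ be as in Proposition 1. Define the Fenchel gap
$$
\Gamma(x,v)=z(x)+f(v)-\langle x,v\rangle\ge0 .
$$
It is jointly lsc, and convex in each argument. With $x^*=\nabla f(v)$, we have $\Gamma(x^*,v+w)=D_v(w)$ and $\Gamma(x,v)\ge|x-x^*|^2/2$. The density of $X_T$ is proportional to $e^{-T\Gamma(\cdot,v)}$. Hence (1) and Markov's inequality give
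$$
\Pr\big(T\Gamma(X_T,v)>R\big)\le2^me^{-R/2}.\tag{10}
$$

**Step 1: reduction to a slice.** Let $N(v)=\bigcup_{k\ge1}kS(v,0)$. This is a linear subspace, and it lies in the kernel of $\nabla^2f(v)$ whenever that Hessian exists. If $w/k\in S(v,0)$, the inequalities $\Gamma(x,v\pm w/k)\ge0$ give $|\langle w,x-x^*\rangle|\le k\Gamma(x,v)$. By (10),
$$
\sqrt T\langle w,X_T-x^*\rangle\xrightarrow{P}0\qquad\text{for }w\in N(v).\tag{11}
$$

For $J\subset\{1,\dots,m\}$, let $V_J$ be the set of $v$ for which the coordinate projection $w\mapsto w_J$ maps $N(v)$ bijectively onto $\mathbb R^J$. These sets cover $\mathbb R^m$. They are Borel, because $S(\cdot,0)$ has a closed graph, which makes surjectivity and failure of injectivity $F_\sigma$ conditions. The set where the proposition fails is also Borel, as one sees from characteristic functions.

If $J=\{1,\dots,m\}$, then (11) settles every $v\in V_J$. Otherwise, write $x=(s,y)$ and $v=(p,q)$ with $y,q\in\mathbb R^J$. By Fubini's theorem, it suffices to fix $q$ and treat almost every $p$ such that $v\in V_J$ and $\nabla f$ is differentiable at $v$.

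Every vector is the sum of an element of $N(v)$ and a vector with zero $J$-component. By (11), it therefore suffices to prove the normal limit for the $s$-component $S_T$ of $X_T$.

The slice $\tilde f=f(\cdot,q)$ is the conjugate of the lsc, 1-strongly convex function
$$
z_q(s)=\min_y\,[z(s,y)-\langle q,y\rangle].
$$
Since $v\in V_J$, the point $p$ is extreme for $\tilde f$. Apply Lemma 4 to $\tilde f$, with $\mathcal E$ consisting of the closed sets
$$
E_{\eta,k}=\big\{p':\ f\text{ is affine on }[(p',q)-w/k,\ (p',q)+w]\text{ for some }w\text{ with }|w|\le k,\ w_J=\eta\big\},
$$
where $\eta\in\mathbb Q^J$ and $k\ge1$ is an integer. We work along a subsequence supplied by that lemma.

Put $Y_T=TB_T^\top(S_T-s^*)$, so that $\sqrt T(S_T-s^*)=\Theta_T^\top Y_T$. By Part 3 of Lemma 4, it remains to show that $Y_T\to Y$ in law. If $J$ is empty, then $Y_T$ has density proportional to $e^{-f_T^*}$, and (E4) finishes the proof. Assume from now on that $J$ is nonempty.

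**Step 2: the weight of a fiber.** Fix $\omega\in\operatorname{int}\operatorname{dom}\phi^*$. By (E2) and (E3), $f_T^*\to\phi^*$ uniformly near $\omega$. For large $T$, let $s_T=s^*+(TB_T^\top)^{-1}\omega$, let $y_T$ attain the minimum defining $z_q(s_T)$, and put $x_T=(s_T,y_T)$. Direct substitution gives
$$
T\Gamma\big(x_T,(p+B_T\xi,q)\big)=f_T^*(\omega)+f_T(\xi)-\langle\omega,\xi\rangle .\tag{12}
$$
Taking $\xi=0$ shows that $x_T\to x^*$.

Up to a factor independent of $\omega$, the density of $Y_T$ at $\omega$ is
$$
e^{-\Phi_T(\omega)}:=T^{|J|}\int e^{-T\Gamma((s_T,y),v)}dy=e^{-f_T^*(\omega)}\int e^{-\Psi_T(\zeta)}d\zeta,\tag{13}
$$
where $\Psi_T(\zeta)=T[\Gamma(x_T+(0,\zeta/T),v)-\Gamma(x_T,v)]$. Since $z_{q+\eta}$ is the conjugate of $f(\cdot,q+\eta)$,
$$
\Psi_T^*(\eta)=T\big[z(x_T)-\langle q+\eta,y_T\rangle-z_{q+\eta}(s_T)\big]=T\inf_{p'}\Gamma\big(x_T,(p',q+\eta)\big).\tag{14}
$$

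Let $\mathcal F=\{w_J:w\in N(v),\ D_v(w)=0\}$. This is a closed convex neighborhood of zero in $\mathbb R^J$, and it does not depend on $\omega$. It contains no line, because $\operatorname{dom}z$ lies in no hyperplane. We claim that, for every $\eta\in\mathbb Q^J$,
$$
\Psi_T^*(\eta)\to0\ \text{ if }\eta\in\mathcal F,\qquad\Psi_T^*(\eta)\to\infty\ \text{ if }\eta\notin\mathcal F.\tag{15}
$$

**Step 3: proof of (15).** Let $\eta\in\mathcal F$ be rational. Then $p\in E_{\eta,k}$ for some $k$. Given $\delta>0$, there is a closed ball in $\Omega$ on which $\phi^*(\omega)+\phi(\xi)-\langle\omega,\xi\rangle<\delta$.

By Part 2 of Lemma 4, for large $T$ this ball contains a point $\xi_T$ with $p+B_T\xi_T\in E_{\eta,k}$. Put $v_T=(p+B_T\xi_T,q)$, and let $w_T$ be the vector given by the definition of $E_{\eta,k}$. By (12), $T\Gamma(x_T,v_T)<\delta$ for large $T$. The function $\Gamma(x_T,\cdot)$ is affine and nonnegative on $[v_T-w_T/k,\ v_T+w_T]$, so
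$$
T\Gamma(x_T,v_T+w_T)\le(k+1)\delta.\tag{16}
$$
With (14), this proves the first half of (15). Note that the points $v_T+w_T$ are bounded.

For the second half, let $\eta$ be rational, and suppose that $\Psi_T^*(\eta)$ is bounded along a subsequence. We show that $\eta\in\mathcal F$. By (14), there are points $v_T^+$ with $J$-component $q+\eta$ and $T\Gamma(x_T,v_T^+)\le C$. Choose a rational $\epsilon\in(0,1]$ with $-\epsilon\eta\in\mathcal F$. By (16), there are bounded points $v_T^-$ with $J$-component $q-\epsilon\eta$ and $T\Gamma(x_T,v_T^-)\le C$.

The point $v_T^0=(\epsilon v_T^++v_T^-)/(1+\epsilon)$ has the form $(p+B_T\xi_T^0,q)$, and $T\Gamma(x_T,v_T^0)\le C$ by convexity. Since $f_T^*$ is uniformly bounded near $\omega$, Fenchel's inequality gives $f_T(\xi)-\langle\omega,\xi\rangle\ge c|\xi|-C$. By (12), the points $\xi_T^0$ are bounded. Hence $v_T^0\to v$, and the points $v_T^+$ are bounded.

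Along a further subsequence, $v_T^+\to v+w$ and $v_T^-\to v-\epsilon w$ for some $w$ with $w_J=\eta$. Lower semicontinuity of $\Gamma$ gives $D_v(w)=D_v(-\epsilon w)=0$. Thus $w\in N(v)$ and $\eta\in\mathcal F$, which proves (15).

**Step 4: conclusion.** By (15) and (E2), $\Psi_T^*$ epi-converges to the function that is zero on $\mathcal F$ and infinite elsewhere. By (E4), $\int e^{-\Psi_T}$ tends to a constant $c_{\mathcal F}\in(0,\infty)$ that does not depend on $\omega$. Hence (13) gives
$$
e^{-\Phi_T}\to c_{\mathcal F}\,e^{-\phi^*}\qquad\text{on }\operatorname{int}\operatorname{dom}\phi^* .
$$

The first integral in (13) defines $\Phi_T$ for every $\omega$. This function is convex, by Prékopa's theorem that marginals of log-concave functions are log-concave. Convex functions that converge to a finite limit on an open ball are eventually uniformly bounded below on each bounded set.

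Fix $R>0$. The sets $\{f_T^*\le R\}$ lie in a fixed ball, because $f_T^*\ge|\cdot|-1$. Their indicators converge almost everywhere to that of $\{\phi^*\le R\}$, by (E2), (E3) and $\min\phi^*=0$. Dominated convergence gives
$$
e^{-\Phi_T}\mathbf 1\{f_T^*\le R\}\to c_{\mathcal F}\,e^{-\phi^*}\mathbf 1\{\phi^*\le R\}\qquad\text{in }L^1.
$$
So the law of $Y_T$ given $f_T^*(Y_T)\le R$ converges to the law of $Y$ given $\phi^*(Y)\le R$.

Finally, $f_T^*(Y_T)\le T\Gamma(X_T,v)$. By (10), the conditioning removes probability at most $2^me^{-R/2}$. Letting $R\to\infty$ gives $Y_T\to Y$ in law. Every subsequence thus has a further subsequence with the required normal limit, which proves Proposition 1. ∎
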